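# Sharp limits on the volume under the ROC surface across prediction horizons with ordinal competing risk outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask how accurate a baseline biomarker can be at many prediction horizons at once, when accuracy is measured by the time-dependent volume under the ROC surface (VUS) for $K$ ordered competing events. Existing work evaluates each horizon separately. We show that horizons are in conflict, even for markers that may depend on the event time and cause. For continuous cumulative incidence functions, there are always $m$ such markers of which, at every horizon, one has VUS at least $m/(m+K-1)$. No larger constant holds for all outcome distributions, so the best guarantee for one marker is exactly $1/K$. For a fixed distribution with positive continuous cause-specific densities on a compact window of horizons, the number of markers needed to reach accuracy $1-\delta$ throughout the window is asymptotic to $\Gamma/\delta$, with $\Gamma$ explicit. Choosing the order of the outcome groups freely removes this cost for $K=2$, but not for $K\ge3$. For $K=2$ we also characterize the accuracy targets that one marker can meet, and give the largest time-averaged VUS as an explicit integral.

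**Keywords** Biomarker evaluation · Cumulative incidence function · Minimax theorem · Moving-knife procedure · Variable screening

## 1 Introduction

Prognostic biomarkers are usually measured once and then used for predictions at several future times. With a single type of event, their accuracy is commonly summarized by the time-dependent area under the ROC curve (AUC) of Heagerty et al. (2000). The ideal marker for this summary is the event time itself, whose AUC equals one at every horizon.

Several extensions are available for competing risks. Saha and Heagerty (2010) and Blanche et al. (2013) studied cause-specific ROC curves. For events ordered by severity, Zhang et al. (2022) introduced a time-dependent version of the volume under the ROC surface (VUS) of Mossman (1999) and Nakas and Yiannoutsos (2004). Qu and Cheng (2023) used it for variable screening and proved the sure screening property at a pre-specified horizon $t_0$. Their method targets markers that are lowest for subjects with the severe event, intermediate for those with the milder event, and highest for those who are event-free. They also suggested relaxing this requirement by trying all six orders of the three groups.

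The requirement cannot hold perfectly at two horizons $s<t$. Consider a subject who has the severe event between $s$ and $t$. At time $s$ this subject is event-free, and should rank above everyone who has had the milder event. At time $t$ the same subject should rank below those same people. This raises two questions that, to our knowledge, have not been studied. How high can the VUS of one marker stay over time? How many markers must be kept if every horizon is to have an accurate one?

Other conflicts between ranking tasks are known. Clémençon et al. (2013) showed that one score need not be optimal for all two-class subproblems of an ordinal outcome. Clémençon and Achab (2017) studied the same issue for all thresholds of a continuous outcome. Blanche et al. (2019) showed that the concordance index need not favor the true risk at a given horizon. These conflicts come from uncertainty about the outcome given the covariates, whereas ours persists when the covariates determine the outcome. Closer to our setting, Lukasik et al. (2025) derived optimal scores for weighted sums of AUCs over several binary labels, including deterministic ones. Their criteria are pairwise, and their results do not cover the VUS or guarantees that are uniform over time. In this article we obtain such guarantees and show that they are sharp.

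The problem is formulated in Sect. 2, and the results are stated in Sect. 3. In Sect. 4 we evaluate them for constant cause-specific hazards. Section 5 discusses their scope.

## 2 Method

### 2.1 Volume under the ROC surface

Let $T\in(0,\infty)$ be the event time and $\epsilon\in\{1,\dots,K\}$ the cause, with $K\ge2$. Write
$$F_j(t)=P(T\le t,\epsilon=j),\qquad p_j=F_j(\infty),\qquad S(t)=P(T>t).$$
A *horizon* is a time $t$ at which $S(t)$ and all $F_j(t)$ are positive, and $\mathcal H$ is the set of horizons. At horizon $t$, group $j\ge1$ consists of the *$j$-cases*, who have $T\le t$ and $\epsilon=j$. Group 0 consists of the *survivors*, who have $T>t$.

A *marker* is any real random variable $Z$ defined jointly with $(T,\epsilon)$. Draw one subject independently from each of the $K+1$ groups. Given an ordering $\sigma$ of the groups, call this tuple *concordant* if its marker values are strictly increasing along $\sigma$, and put
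$$VUS_\sigma(t;Z)=P(\text{the tuple at horizon } t\text{ is concordant}).$$
The *natural ordering* is $1\prec2\prec\dots\prec K\prec0$. For $K=2$ it gives the measure of Zhang et al. (2022) and Qu and Cheng (2023). For larger $K$ the quantity is also called the hypervolume under the ROC manifold.

Averaging over the orders of tied values amounts to breaking ties at random, which produces another marker. Our upper bounds therefore also hold for the tie-corrected VUS.

A cause is *adjacent* if it comes immediately before or after group 0 in $\sigma$, and *remote* otherwise. Let $R=R(\sigma)$ be the set of remote causes and $J=|R|$. Then $J=K-1$ if group 0 is at either end of $\sigma$, as in the natural ordering, and $J=K-2$ otherwise.

### 2.2 Screening over a window of horizons

As in marginal screening, we judge markers one at a time. Fix the law of $(T,\epsilon)$, a window $[a,b]$ with $0\le a<b\le\infty$, and a nonempty set $\Sigma$ of permitted orderings. The best accuracy that $m$ markers can maintain over the window is
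$$A_m(\Sigma)=\sup_{Z_1,\dots,Z_m}\ \inf_{t\in[a,b]\cap\mathcal H}\ \max_{l\le m}\ \max_{\sigma\in\Sigma}VUS_\sigma(t;Z_l).$$
We write $A_m(\sigma)$ when only one ordering is permitted.

The supremum includes markers computed from $T$ and $\epsilon$. An upper bound on $A_m$ thus applies to every set of biomarkers and to all time-fixed scores built from them. A lower bound shows how far such upper bounds can go without assumptions on the covariates.

The *load* of the window is
$$d=\sum_{j\in R}\frac{F_j(b)-F_j(a)}{p_j}\in[0,J].$$
It adds up, over the remote causes, the fraction of each cause's events that fall in the window. The window $[0,\infty]$ has load $J$.

## 3 Attainable accuracy

We use two conditions.

**Condition 1** Each $F_j$ is continuous and each $p_j$ is positive.

**Condition 2** The window $[a,b]$ is a compact subset of $\mathcal H$, on which each $F_j$ has a positive continuous derivative $f_j$.

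Condition 1 is assumed throughout. Condition 2 is needed only for Theorem 3. We begin by quantifying the conflict described in the Introduction.

**Proposition 1** *Let $s<t$ be horizons. For $j\in R(\sigma)$ put*
$$\alpha_j=\frac{F_j(t)-F_j(s)}{S(s)},\qquad \beta_j=\frac{F_j(t)-F_j(s)}{F_j(t)}\prod_{i\ne j}\frac{F_i(s)}{F_i(t)},$$
*where the product is over all other causes. For every marker $Z$ and every $\lambda\in[0,1]$,*
$$\lambda\{1-VUS_\sigma(s;Z)\}+(1-\lambda)\{1-VUS_\sigma(t;Z)\}\ge\sum_{j\in R}\min\{\lambda\alpha_j,(1-\lambda)\beta_j\}.\tag{1}$$

So no marker is perfect at two horizons between which a remote event has positive probability. The next two theorems determine the worst possible effect of this conflict.

**Theorem 1** *Under Condition 1, for every ordering $\sigma$, every window of load $d$ and every $m\ge1$, there are markers $Z_1,\dots,Z_m$ such that*
$$\max_{l\le m}VUS_\sigma(t;Z_l)\ge\frac{m}{m+d}\qquad\text{for all }t\in[a,b]\cap\mathcal H.$$

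**Theorem 2** *Let $\sigma$ have $J\ge1$ remote causes, and let $0<d_0\le J$ and $\delta>0$. There is a law satisfying Condition 1, and a window of load at most $d_0$, for which*
$$A_m(\sigma)\le\frac{m}{m+d_0}+\delta\qquad\text{for all }m\ge1.$$

Take the natural ordering and the window $[0,\infty]$. Together, the theorems give
$$\inf A_m(\sigma)=\frac{m}{m+K-1},$$
where the infimum is over all laws satisfying Condition 1. For one marker and two events the constant is $1/2$.

The laws in Theorem 2 are extreme, but the rate $1/m$ holds for ordinary laws as well. Define
$$c_\sigma(t)=\max_{0\le\lambda\le1}\sum_{j\in R(\sigma)}f_j(t)\min\Big\{\frac{\lambda}{S(t)},\frac{1-\lambda}{F_j(t)}\Big\},\qquad \Gamma=\int_a^b\min_{\sigma\in\Sigma}c_\sigma(t)\,dt .$$

**Theorem 3** *Under Conditions 1 and 2,*
$$\lim_{m\to\infty}m\{1-A_m(\Sigma)\}=\Gamma .$$
*If $K=2$ and $\Sigma$ contains an ordering with the survivors in the middle, then $A_1(\Sigma)=1$ and $\Gamma=0$. In every other case $\Gamma>0$.*

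When $\Gamma>0$, the least number of markers that can supply accuracy $1-\delta$ at every horizon of the window is thus asymptotic to $\Gamma/\delta$ as $\delta\to0$. For two events in the natural ordering,
$$\Gamma=\int_a^b\frac{dF_1(t)}{1-F_2(t)}.$$

For two events we can also solve the one-marker problem exactly. Given a probability measure $w$ on $\mathcal H$, put
$$L(x)=\int_{t\ge x}\frac{w(dt)}{F_1(t)F_2(t)},\qquad M(y,x)=\int_{y\le t<x}\frac{w(dt)}{F_2(t)S(t)},$$
$$\Phi(w)=\iint_{y<x}\min\{L(x),M(y,x)\}\,dF_2(y)\,dF_1(x).$$
For a nondecreasing function $g:(0,\infty)\to[0,p_1]$, give cause-1 subjects the score $F_1(T)$ and cause-2 subjects the score $g(T)$. Rank all subjects by this score, breaking ties by $T$. The *interleaving marker* $Z_g$ is a subject's percentile in this ranking.

**Theorem 4** *Assume Condition 1, and let $K=2$ with the natural ordering.*

*(i) For every probability measure $w$ on $\mathcal H$,*
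$$\max_Z\int VUS(t;Z)\,w(dt)=1-\Phi(w).$$
*The maximum is attained by $Z_g$ with $g=F_1\circ\xi$, where $\xi(y)=\inf\{x>y:L(x)<M(y,x)\}$ and $\inf\emptyset=\infty$.*

*(ii) Let $v$ be a real function on a set $\mathcal H_0\subset\mathcal H$. Some marker satisfies $VUS(t;Z)\ge v(t)$ for all $t\in\mathcal H_0$ if and only if*
$$\int v\,dw\le1-\Phi(w)$$
*for every finitely supported probability measure $w$ on $\mathcal H_0$. In that case an interleaving marker does so.*

Part (ii) shows that every marker is matched or beaten at all horizons by a single interleaving marker. It also gives $A_1=1-\sup_w\Phi(w)$, with $w$ ranging over the finitely supported probability measures on $[a,b]\cap\mathcal H$. All proofs are in the Supplementary Material below.

## 4 Examples

Suppose that the cause-specific hazards are constant, so that $\epsilon$ is independent of $T$. The VUS is unaffected by an increasing change of time scale, so we take $T$ uniform on $(0,1)$. A horizon $t$ is then the fraction of subjects who have had an event.

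**Scenario 1: two horizons.** Let $K=2$ with the natural ordering, and let $p_1=q$. Then
$$\alpha_1=\frac{q(t-s)}{1-s},\qquad\beta_1=\frac{s(t-s)}{t^2}.$$
Taking $\lambda=\beta_1/(\alpha_1+\beta_1)$ in (1) gives
$$\frac{1-VUS(s;Z)}{\alpha_1}+\frac{1-VUS(t;Z)}{\beta_1}\ge1.$$
This trade-off is exact by Theorem 4(ii), because $\Phi(w)=\min\{\lambda\alpha_1,(1-\lambda)\beta_1\}$ when $w$ puts mass $\lambda$ at $s$ and $1-\lambda$ at $t$.

For $q=0.9$, $s=0.2$ and $t=0.96$, we have $\alpha_1=0.855$. Every marker that is perfect at $t$ therefore has $VUS(s;Z)\le0.145<1/6$. The VUS is continuous in the horizon, so it equals the null value $1/6$ somewhere between $s$ and $t$. At that horizon, this perfect marker violates the minimum-signal condition of Qu and Cheng (2023, Condition 2).

**Scenario 2: the time-averaged VUS.** In the same model take $w(dt)=12t^2(1-t)\,dt$. This weights a horizon in proportion to $F_1F_2S$, the frequency of comparable triples. Then
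$$\Phi(w)=6\iint_{0<y<x<1}\min\{(1-x)^2,\,q(x^2-y^2)\}\,dy\,dx=q-4q\int_0^1\Big\{x^2-\frac{(1-x)^2}{q}\Big\}_+^{3/2}dx.$$
For $q=1/2$ the last integral equals $\int_1^{\sqrt2}(2-u^2)^{3/2}du=3\pi/8-1$. The largest possible averaged VUS is therefore
$$\frac{3(\pi-2)}{4}\approx0.856.$$
By comparison, ranking subjects by event time gives $1/2$ at every horizon. So does ranking them by cause and then by time.

**Scenario 3: many causes.** With $K$ equally likely causes and $0<a<b<1$, an ordering with $J$ remote causes has
$$\Gamma=\frac{J}{K-1}\log\frac{K-(K-1)a}{K-(K-1)b}.$$
As the window expands to $(0,1)$, this tends to $\log K$ for the natural ordering. Permitting all $(K+1)!$ orderings reduces it only by the factor $(K-2)/(K-1)$.

## 5 Discussion

We have shown that the time-dependent VUS has a ceiling across horizons that is set by the outcome distribution alone. A VUS curve that varies over time need not indicate a weak marker, and one is not the right benchmark for a time-averaged VUS. The quantities $\alpha_j$, $\beta_j$, $\Gamma$ and $\Phi(w)$ for a window $[a,b]$ involve only the cumulative incidence functions up to $b$. They are therefore identified under independent censoring with follow-up beyond $b$. We have not studied their estimation.

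The conflict is mild when events are rare. Let $K=2$ with the natural ordering, and let $b\in\mathcal H$. Relabelling all events after $b$ as cause 1 does not change the VUS in the window. Theorem 1 then applies with $d=\{F_1(b)-F_1(a)\}/\{1-F_2(b)\}$. If both cumulative incidences are $0.1$ at $b$, this gives $A_1\ge0.9$.

Our bounds concern time-fixed markers. They do not restrict a score that is recomputed at each horizon, which is one reason to consider the scores based on cumulative incidence proposed by Qu and Cheng (2023). We also assume that a subject's group is fixed by the first event, so classification by the most severe event to date in semi-competing risks data is not covered.

Two questions remain open for $K\ge3$. One is an analogue of Theorem 4. The other is the exact worst-case constant for a fixed $m$ when the ordering may change with the horizon.

## Supplementary Material

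### S1 Two preliminary facts

**Lemma 1** *Label each subject with a remote cause as early or late, by any rule, possibly randomized. There is a marker $Z$ such that, for all $t\in\mathcal H$,*
$$VUS_\sigma(t;Z)\ge P(\text{adjacent cause or late}\mid T>t)\prod_{j\in R}P(\text{early}\mid T\le t,\epsilon=j).$$

*Proof* Let $r(j)$ be the position of group $j$ in $\sigma$, and put $\psi=T/(1+T)$. Define $Z$ as follows:

- An early subject with remote cause $j$ has $Z=r(j)$.
- A late subject has $Z=r(0)$.
- A subject whose cause $j$ immediately precedes group 0 has $Z=r(j)+\psi$.
- A subject whose cause $j$ immediately follows group 0 has $Z=r(j)-\psi$.

If all remote cases in a tuple are early, the $K$ cases are correctly ordered among themselves. A late survivor is then correctly placed. So is a survivor with an adjacent cause, whose event time exceeds that of the case with the same cause. The bound follows from independence. ∎

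For a remote cause $j$, let $k(j)$ be the adjacent cause on the same side of group 0. Let $W=(W_k)$ be a vector of values indexed by the adjacent causes. Call a value $z$ *$j$-outer* if $z<W_{k(j)}$ when $j\prec0$, or if $z>W_{k(j)}$ when $j\succ0$. The following is immediate from the definition of concordance.

**Lemma 2** *Let $W$ consist of the marker values of the adjacent cases in a concordant tuple. For every $j\in R$, the value of the $j$-case is $j$-outer, and the value of the survivor is not.*

### S2 Proof of Proposition 1

Let $W$ consist of the marker values of independent adjacent cases at horizon $s$. Put $E_j=\{s<T\le t,\epsilon=j\}$. Let $\theta_j$ be the probability that a subject drawn from $E_j$, independently of $W$, is not $j$-outer. If $P(E_j)=0$, set $\theta_j=0$.

At horizon $s$, consider the event that the survivor belongs to $E_j$ and is $j$-outer. These events are disjoint for $j\in R$, and each excludes concordance by Lemma 2. Hence
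$$1-VUS_\sigma(s;Z)\ge\sum_{j\in R}\alpha_j(1-\theta_j).$$

At horizon $t$, consider the event that the $j$-case belongs to $E_j$ and all other cases have $T\le s$. It has probability $\beta_j$, and these events are again disjoint. Given this event, the values of the adjacent cases have the law of $W$. The $j$-case then fails to be $j$-outer with probability $\theta_j$. Hence
$$1-VUS_\sigma(t;Z)\ge\sum_{j\in R}\beta_j\theta_j .$$
Combining the two bounds with weights $\lambda$ and $1-\lambda$ gives (1). ∎

### S3 Proof of Theorem 1

If $d=0$, one marker as constructed below suffices. Otherwise, by continuity, the window splits into $m$ windows of load $d/m$. It is therefore enough to treat $m=1$. We may assume that the window contains a horizon.

Put $v=1/(1+d)$. For $j\in R$ put
$$x_j(t)=F_j(t)/p_j,\qquad a_j=x_j(a),\qquad b_j=x_j(b)>0,\qquad d_j=b_j-a_j.$$
We choose cut times $\tau_j\in[a,b]$, and label a cause-$j$ subject early if $T\le\tau_j$. The choice is modelled on the moving-knife procedure for fair division (Dubins and Spanier 1961).

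*Choice of the cuts.* Set $\tau_j=a$ if $d_j=0$. Call the other remote causes *waiting*; they have $a_j<1$. Start at time $a$ with $Q=1$.

Move forward to the first time $u\le b$, possibly the current time, at which some waiting cause $j$ satisfies
$$Q\{1-x_j(u)\}\le v(1-a_j).\tag{2}$$
For one such $j$, set $\tau_j=u$, remove $j$ from the waiting list, and replace $Q$ by $Qx_j(u)/b_j$. Repeat this step. When no such time exists, set $\tau_j=b$ for all causes still waiting.

Write $z_j=x_j(\tau_j)$ and
$$Q(t)=\prod_{j\in R:\ \tau_j\le t}\frac{z_j}{b_j}.$$
This is the value of $Q$ after all cuts up to time $t$, and it is nonincreasing in $t$.

*The product stays above $v$.* We show by induction that $Q\ge1-v\sum_i d_i$, where the sum is over the causes cut so far. Suppose this holds just before cause $j$ is cut. Since $1-vd=v$, we then have $Q\ge v+vd_j$. By (2),
$$Qz_j\ge Q-v(1-a_j)=b_j(Q-vd_j)+(1-b_j)(Q-v-vd_j)\ge b_j(Q-vd_j).$$
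So the new value of $Q$ is at least $Q-vd_j$, which completes the induction. In particular $Q(t)\ge v$ on $[a,b]$.

*The VUS stays above $v$.* Fix $t\in[a,b]\cap\mathcal H$. A remote $j$-case is early with probability one if $\tau_j>t$. Otherwise it is early with probability $z_j/x_j(t)\ge z_j/b_j$. The product in Lemma 1 is therefore at least $Q(t)$.

Now consider a survivor with remote cause $j$. If $\tau_j\le t$, the survivor is late with probability $1\ge v/Q(t)$. If $\tau_j>t$, then $j$ was left waiting at every $u\in[t,\tau_j)$, so
$$Q(t)\{1-x_j(u)\}\ge Q(u)\{1-x_j(u)\}>v(1-a_j).$$
Letting $u\uparrow\tau_j$ shows that the survivor is late with probability
$$\frac{1-z_j}{1-x_j(t)}\ge\frac{1-z_j}{1-a_j}\ge\frac{v}{Q(t)}.$$
Averaging over the survivor's cause, the first factor in Lemma 1 is at least $v/Q(t)$. Hence $VUS_\sigma(t;Z)\ge v$. ∎

### S4 Proof of Theorem 2

Number the remote causes $1,\dots,J$, and fix $0<\eta\le1/2$. Give the adjacent causes any positive probabilities with sum below one, and event times uniform on $(0,1)$. Share the remaining probability so that $p_j$ is proportional to $\eta^j$ for $j\le J$.

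Given remote cause $j$, let $T$ be uniform on $(0,1)$ with probability $\eta$, and uniform on $(j,j+1)$ otherwise. Then $\mathcal H=(0,J+1)$, and the window $[1,1+d_0]$ has load $(1-\eta)d_0$.

We claim that for every marker $Z$ and every $v\in(0,1]$,
$$\operatorname{Leb}\{t\in(1,J+1):VUS_\sigma(t;Z)\ge v\}\le\frac1{1-\eta}\Big(\frac{1+2J\eta}{v}-1\Big).\tag{3}$$

For $t>1$, the vector $W$ of values of the adjacent cases has a law that does not depend on $t$. Let $U_j$ be the conditional probability, given $W$, that an independent subject drawn from $\{\epsilon=j\}$ is $j$-outer. Put $P_0=1$ and $P_j=E(U_1\cdots U_j)$.

Let $t\in(j,j+1)$, and write $y=F_j(t)/p_j=\eta+(1-\eta)(t-j)$. All events of remote causes $i<j$ have already occurred, so the $i$-case is $i$-outer with conditional probability $U_i$. The $j$-case is $j$-outer with conditional probability at most $U_j/y$. By Lemma 2 and conditional independence,
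$$VUS_\sigma(t;Z)\le P_j/y.\tag{4}$$

The survivor has a remote cause $i\ge j$. In a concordant tuple it therefore either has cause $j$ and is not $j$-outer, or has a cause $i>j$. Given $W$, this has probability at most
$$\frac{p_j(1-U_j)+\sum_{j<i\le J}p_i}{S(t)}\le\frac{1-U_j+2\eta}{1-y},$$
because $S(t)\ge p_j(1-y)$. Multiplying by $U_1\cdots U_{j-1}$ and taking expectations gives
$$VUS_\sigma(t;Z)\le\frac{P_{j-1}-P_j+2\eta}{1-y}.\tag{5}$$

By (4) and (5), a horizon in $(j,j+1)$ with VUS at least $v$ must satisfy
$$1-\frac{P_{j-1}-P_j+2\eta}{v}\le y\le\min\Big(1,\frac{P_j}{v}\Big).$$
Let $j^*$ be the largest $j$ for which such a horizon exists; if there is none, (3) is trivial. For $j<j^*$, the possible values of $y$ lie in an interval of length at most $(P_{j-1}-P_j+2\eta)/v$. For $j=j^*$, the length is at most $(P_{j^*-1}+2\eta)/v-1$. These bounds telescope to at most $(1+2J\eta)/v-1$. Since $dy=(1-\eta)\,dt$, this proves (3).

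Suppose now that $m$ markers supply accuracy $v>0$ throughout the window. Then $d_0$ is at most $m$ times the right side of (3), so
$$v\le\frac{m(1+2J\eta)}{m+(1-\eta)d_0}\le\frac{1+2J\eta}{1-\eta}\cdot\frac{m}{m+d_0}.$$
Choosing $\eta$ small proves the theorem for all $m$ at once. ∎

### S5 Proof of Theorem 3

We use the following form of the minimax theorem (Sion 1958). Suppose a continuous function on a product of two compact convex sets is convex in its first argument and concave in its second. Then the minimum over the first argument and the maximum over the second can be interchanged.

An ordering has no remote cause exactly when $K=2$ and the survivors are in the middle. If $\Sigma$ contains such an ordering, then $\Gamma=0$, and $A_1(\Sigma)=1$ by Lemma 1. Otherwise $c=\min_{\sigma\in\Sigma}c_\sigma$ is continuous and positive on $[a,b]$, so $\Gamma>0$. We assume this from now on.

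*Construction.* Split $[a,b]$ into $m$ intervals, on each of which $c$ has integral $\Gamma/m$. Their lengths are uniformly $O(1/m)$. For one such interval $[s,t]$, choose $\sigma\in\Sigma$ with $c_\sigma(s)=c(s)$. Apply the minimax theorem to
$$\sum_{j\in R}f_j(s)\Big\{\frac{\lambda(1-\theta_j)}{S(s)}+\frac{(1-\lambda)\theta_j}{F_j(s)}\Big\},\qquad\theta\in[0,1]^R,\ \lambda\in[0,1].$$
This gives $\theta$ with
$$\sum_{j\in R}\frac{f_j(s)(1-\theta_j)}{S(s)}\le c(s),\qquad\sum_{j\in R}\frac{f_j(s)\theta_j}{F_j(s)}\le c(s).$$

Label a subject with remote cause $j$ early if $T\le s$, and late if $T>t$. If $s<T\le t$, label the subject late with probability $\theta_j$, independently of $T$. For $u\in[s,t]$, Lemma 1 gives a marker with
$$\begin{aligned}1-VUS_\sigma(u;Z)&\le\sum_{j\in R}\Big\{\theta_j\frac{F_j(u)-F_j(s)}{F_j(u)}+(1-\theta_j)\frac{F_j(t)-F_j(u)}{S(u)}\Big\}\\&\le c(s)(u-s)+c(s)(t-u)+o(1/m)=\Gamma/m+o(1/m).\end{aligned}$$
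By uniform continuity, the error terms are uniform in $u$ and in the interval. Hence $\limsup m\{1-A_m(\Sigma)\}\le\Gamma$.

*A very accurate marker uses only one ordering.* Put
$$\kappa=\frac{S(b)}{S(a)}\prod_{j=1}^K\frac{F_j(a)}{F_j(b)}>0.$$
In a tuple at horizon $t\in[a,b]$, consider the event that all cases have $T\le a$ and the survivor has $T>b$. Its probability is at least $\kappa$, and the conditional law of the tuple given this event does not depend on $t$.

If $VUS_\sigma(t;Z)\ge1-\delta$ with $\delta<\kappa/2$, the conditioned tuple is concordant for $\sigma$ with probability above $1/2$. For a given marker, this can hold for only one ordering.

*Converse.* Put $\delta_m=1-A_m(\Sigma)+m^{-2}$, which tends to zero by the construction above. There are $m$ markers for which the sets
$$B_l=\Big\{t\in[a,b]:\max_{\sigma\in\Sigma}VUS_\sigma(t;Z_l)\ge1-\delta_m\Big\}$$
cover $[a,b]$. For large $m$, a single ordering $\sigma$ serves all of $B_l$.

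Let $D_\sigma(s,t)$ be the maximum over $\lambda$ of the right side of (1). Condition 2 has two consequences.

- Taking $\lambda=1/2$ shows that $D_\sigma(s,t)\ge C(t-s)$ for some constant $C>0$.
- As $t-s\to0$, the ratios $\alpha_j/(t-s)$ and $\beta_j/(t-s)$ are uniformly approximated by $f_j(s)/S(s)$ and $f_j(s)/F_j(s)$. Hence $D_\sigma(s,t)/\int_s^tc_\sigma\to1$ uniformly.

For $s<t$ in $B_l$, Proposition 1 gives $D_\sigma(s,t)\le\delta_m$. Thus $t-s\le\delta_m/C$, and
$$\int_s^tc\le\int_s^tc_\sigma\le\{1+o(1)\}\delta_m$$
uniformly. The convex hulls of the $B_l$ cover $[a,b]$, so $\Gamma\le\{1+o(1)\}m\delta_m$. Therefore $\liminf m\{1-A_m(\Sigma)\}\ge\Gamma$. ∎

### S6 Proof of Theorem 4

For $\gamma\in[0,p_1]$ define
$$\ell_t(\gamma)=\frac{\{F_1(t)-\gamma\}_+}{F_1(t)}+\frac{\{\gamma-F_1(t)\}_+}{S(t)}.$$
This function is convex and Lipschitz in $\gamma$.

*A bound for any marker.* Suppose the 2-case has value $z$, and put $\gamma(z)=P(Z<z,\epsilon=1)$. The 1-case lies below $z$ with probability at most $\min\{1,\gamma(z)/F_1(t)\}$. Also
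$$P(Z<z,\epsilon=1,T>t)\ge\{\gamma(z)-F_1(t)\}_+,$$
so the survivor lies above $z$ with probability at most $1-\{\gamma(z)-F_1(t)\}_+/S(t)$. The product of the two upper bounds is $1-\ell_t\{\gamma(z)\}$. Hence
$$1-VUS(t;Z)\ge\frac{E[\ell_t\{\gamma(Z)\}I(T\le t,\epsilon=2)]}{F_2(t)}.\tag{6}$$

*Equality for interleaving markers.* Given $\epsilon=1$, the score $F_1(T)$ is uniform on $[0,p_1]$. Under $Z_g$, every survivor with cause 2 ranks above every 2-case. For a 2-case with event time $y$, both probability bounds above are therefore equalities, with $g(y)$ in place of $\gamma(z)$. Thus
$$1-VUS(t;Z_g)=\Lambda_t(g):=\frac1{F_2(t)}\int_0^t\ell_t\{g(y)\}\,dF_2(y).\tag{7}$$

*Part (i).* Continuity of $F_1$ gives
$$\ell_t(\gamma)=\int\Big[\frac{I\{x\le t,\,F_1(x)>\gamma\}}{F_1(t)}+\frac{I\{x>t,\,F_1(x)\le\gamma\}}{S(t)}\Big]dF_1(x).$$
By Tonelli's theorem, for every $y$,
$$\begin{aligned}\int_{t\ge y}\frac{\ell_t(\gamma)}{F_2(t)}\,w(dt)&=\int\big[I\{F_1(x)>\gamma\}L(x\vee y)+I\{F_1(x)\le\gamma,\,x>y\}M(y,x)\big]dF_1(x)\\&\ge\int_{x>y}\min\{L(x),M(y,x)\}\,dF_1(x).\end{aligned}\tag{8}$$
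Integrating (6) with respect to $w$ and applying (8) gives $\int VUS(t;Z)\,w(dt)\le1-\Phi(w)$.

The function $L$ is nonincreasing, while $M(y,x)$ is nondecreasing in $x$ and nonincreasing in $y$. It follows that $\xi$ is nondecreasing and $\xi(y)\ge y$. Moreover, $M(y,x)\le L(x)$ for $y<x<\xi(y)$, and $L(x)<M(y,x)$ for $x>\xi(y)$.

Take $\gamma=F_1\{\xi(y)\}$. The sets $\{x:F_1(x)>\gamma\}$ and $\{x:x>\xi(y)\}$ differ by a $dF_1$-null set, so (8) is an equality. By (7), the marker $Z_g$ with $g=F_1\circ\xi$ attains the bound.

*Part (ii).* Necessity follows from part (i). For sufficiency, let $\mathcal G$ be the set of nondecreasing functions from $(0,\infty)$ to $[0,p_1]$. It is convex, and it is compact in $L^1(dF_2)$ by Helly's selection theorem and dominated convergence. Each $\Lambda_t$ is convex and continuous on $\mathcal G$.

Fix $t_1,\dots,t_n\in\mathcal H_0$, and let $w$ range over the probability measures on these points. By the minimax theorem, (7) and part (i),
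$$\min_{g\in\mathcal G}\max_{i\le n}\{\Lambda_{t_i}(g)-1+v(t_i)\}=\max_w\Big\{\Phi(w)-1+\int v\,dw\Big\}\le0.$$
The closed sets $\{g\in\mathcal G:\Lambda_t(g)\le1-v(t)\}$, $t\in\mathcal H_0$, thus have the finite intersection property. By compactness they have a common element $g$. By (7), $VUS(t;Z_g)\ge v(t)$ for all $t\in\mathcal H_0$. ∎
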